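# On Polynomial Convergence and Solution Paths of the Zhang–Gao Algorithms for the Maximum Volume Ellipsoid Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Gao proposed two primal-dual Newton methods, F1PD and F2PD, for the largest ellipsoid inscribed in a polytope given by $m$ inequalities in $\Re^n$. They doubted that polynomial bounds could be proved for them. We prove such bounds for both, in exact arithmetic and for suitable starting values and parameters, when the polytope is normalized at an approximate analytic center. F1PD reaches a fraction $e^{-\epsilon}$ of the optimal volume in $O(\sqrt m\log(2n/\epsilon))$ iterations, and F2PD in $m^{O(1)}+O(\sqrt{mn}\log(2/\epsilon))$ iterations.

We also show that the central path of F2PD is intractable when its parameter $\mu$ is of order one. Contrary to the original report, its equations can have several solutions and a singular Jacobian. Computing a point in a fixed narrow neighborhood of the path at $\mu=1$ is PPAD-hard. For some polytopes with $m=n^{O(1)}$, a polygonal curve in that neighborhood needs $2^{\Omega(n)}$ segments to take $\mu$ from 2 to 1.

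## 1 Introduction

The largest ellipsoid inside a polytope rounds it within a factor of the dimension [7]. Computing this ellipsoid is the MaxVE problem.

Polynomial interior-point methods for it were given by Nesterov and Nemirovskii [11], Khachiyan and Todd [8], Nemirovski [10] and Anstreicher [2]. Once an approximate analytic center is known, Anstreicher's method needs $O(m^{3.5}\log(m/\epsilon))$ operations. Polynomial primal-dual methods exist for general determinant maximization [14], but they carry a matrix variable.

Zhang and Gao [15] eliminated the matrix variable from the optimality conditions and applied Newton's method to two versions, $F_1$ and $F_2$, of the remaining system. An iteration costs $O(m^3)$ operations. The method based on $F_2$ was the fastest in their tests, and their approach has been used to round polytopes for sampling [6]. Their report leaves two questions.

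1. Is either method polynomial? They considered a proof unlikely, because the systems are highly nonlinear and lie outside the theory of symmetric cones. Sun [12] recently noted again that their work gives no worst-case bound.
2. Does the central path of $F_2$ come from a barrier function?

We answer the first question affirmatively for both methods, after the standard analytic-center normalization and with prescribed parameters. For F1PD the cost is $O(m^{3.5}\log(2n/\epsilon))$. This is Anstreicher's bound with $m$ replaced by $n$ inside the logarithm.

The answer to the second question is negative. The equations $F_2=(0,0,\mu e)$ describe a weighted center whose weights depend on the center itself. We show that this feedback can simulate arbitrary networks of gates. The path is therefore PPAD-hard to approximate closely, and it can oscillate exponentially often while $\mu$ is halved once. The exponential examples for linear programming in [1, 5] use enormous coefficients or exponentially many constraints. Ours has polynomially many constraints with $O(\log n)$-bit coefficients.

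The two answers are compatible because $F_2$ behaves well whenever the complementarity gap is below an absolute constant. An infeasible start lets F2PD keep the gap small from its first iteration onward.

Sections 2 and 3 recall the problem and the algorithms. Section 4 proves the iteration bounds, Section 5 studies the path of $F_2$, and Section 6 contains concluding remarks. Statement numbers quoted from [15] are those of the technical report.

Our notation is as follows. Products and quotients of vectors are componentwise, and $e$ is the vector of ones. For a vector $w>0$ we write $\langle a,a'\rangle_w=\sum_iw_ia_ia_i'$, with norm $\|a\|_w$, and $w_{\min}=\min_iw_i$. For a matrix $M\succ0$, $\|x\|_M^2=x^TMx$. An unmarked norm is Euclidean or spectral. The letter $C$ denotes absolute constants that may change from line to line.

## 2 The Maximum Volume Ellipsoid Problem

Let $\mathcal P=\{x\in\Re^n:Ax\le b\}$ be bounded, and let $a_1^T,\dots,a_m^T$ be the rows of $A$. We keep the assumptions of [15].

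**A1.** $A$ has rank $n$, and no row is zero.

**A2.** $Ax<b$ for some $x$.

For $E\succ0$, the ellipsoid $\mathcal E(x,E)=\{x+Es:\|s\|\le1\}$ lies in $\mathcal P$ exactly when $a_i^Tx+\|Ea_i\|\le b_i$ for all $i$. Its volume is proportional to $\det E$. For $\epsilon\in(0,1)$, an inscribed ellipsoid is *$\epsilon$-optimal* if its volume is at least $\exp(-\epsilon)$ times the maximum.

The iteration bounds use one more assumption, in which $\beta_0\le1/2$ is a sufficiently small absolute constant.

**A3.** $b=e$, and some $\bar u$ satisfies $A^T\bar u=0$ and $\|\bar u-e\|\le\beta_0$.

This says that the origin is an approximate analytic center and that the rows are scaled by their slacks there. If concentric inner and outer balls with radius ratio $R$ are known, A3 can be arranged by $O(\sqrt m\log(mR))$ standard Newton steps for the logarithmic barrier [2, 11].

## 3 Formulations and Primal-Dual Algorithms

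### 3.1 The Two Formulations

For $y>0$ put
$$M=A^T\mathrm{Diag}(y)A,\qquad h_i(y)=\|a_i\|_{M^{-1}},\qquad u=g(y)=y\,h(y).$$
For $v=(x,y,z)$ with $y,z>0$, the functions of [15] are
$$F_1(v)=\begin{bmatrix}A^Tu\\Ax+h+z-b\\uz\end{bmatrix},\qquad F_2(v)=\begin{bmatrix}A^Tu\\Ax+h+z-b\\yz\end{bmatrix}.$$
The ellipsoid attached to $v$ is $\mathcal E(v)=\mathcal E(x,M^{-1/2})$. The *central path* of $F$ consists of the solutions of $F(v)=(0,0,\mu e)$ with $\mu>0$.

Multiplying row $i$ of $(A,b)$ by $\lambda>0$ corresponds to replacing $(y_i,z_i)$ by $(y_i/\lambda^2,\lambda z_i)$. This preserves $u_iz_i$ and divides $y_iz_i$ by $\lambda$.

We also put
$$\sigma=yh^2,\qquad\omega=uz,\qquad\hat a_i=M^{-1/2}a_i/h_i.$$
The $\hat a_i$ are unit vectors with $\sum_i\sigma_i\hat a_i\hat a_i^T=I$. Hence $\sigma\le e$ and $e^T\sigma=n$.

### 3.2 The Algorithmic Framework

**Algorithm 1** (Zhang and Gao). *Given $v^0$ with $x^0\in\mathcal P$ and $y^0,z^0>0$, repeat for $k=0,1,\dots$:*

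**Step 1.** *Choose $\mu_k>0$.*

**Step 2.** *Solve $F'(v^k)d=(0,0,\mu_ke)-F(v^k)$.*

**Step 3.** *Set $v^{k+1}=v^k+\alpha_kd$, where $\alpha_k\in(0,1]$ keeps $x\in\mathcal P$ and $y,z>0$.*

This is F1PD for $F=F_1$ and F2PD for $F=F_2$. In [15], $\mu_k$ is a fraction of the current mean complementarity. We prescribe $\mu_k$ directly and do not require it to lie below that mean.

## 4 Polynomial Convergence

**Theorem 1 (Iteration Bound for $F=F_1$).** *Assume A1–A3. There are a starting point, computable with $O(\log\log4m)$ evaluations of $h$, and a sequence $\mu_k$ for which F1PD with $\alpha_k=1$ finds an $\epsilon$-optimal ellipsoid in $O(\sqrt m\log(2n/\epsilon))$ iterations.*

**Theorem 2 (Iteration Bound for $F=F_2$).** *Assume A1–A3, and start from $x^0=0$, $y^0=4e$, $z^0=e/(192m)$. There are parameters $\mu_k,\alpha_k$, depending only on $m,n,k$, for which F2PD is well defined and finds an $\epsilon$-optimal ellipsoid in $m^{O(1)}+O(\sqrt{mn}\log(2/\epsilon))$ iterations.*

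The proofs follow the pattern of short-step analysis for monotone complementarity problems [9]. The obstacle is that the error in linearizing $g$ need not be small in the Euclidean norm. For $F_1$, however, the same error enters the dual residual and the complementarity residual. We use a proximity measure in which these two occurrences cancel.

### 4.1 Analysis of the Newton Step

Write a direction as $(dx,y\eta,z\zeta)$, and attach to $\eta$ the quantities
$$\Delta=\sum_i\sigma_i\eta_i\hat a_i\hat a_i^T,\qquad t_i=\hat a_i^T\Delta\hat a_i,\qquad\ell_i=\|\Delta\hat a_i\|,\qquad\nu=\eta-t/2.$$

**Lemma 1.** *We have*
$$|t_i|\le\ell_i\le\|\Delta\|\le\|\eta\|_\infty\le2\|\nu\|_\infty,\qquad\|\ell\|_\sigma^2=\|\Delta\|_F^2=\langle\eta,t\rangle_\sigma.\tag{1}$$
*If $\|\eta\|_\infty\le1/2$, then*
$$h(y+y\eta)=h\,(e-t/2+\rho),\qquad g(y+y\eta)=u\,(e+\nu+\chi),$$
*where $|\rho_i|\le C\ell_i^2$ and $|\chi_i|\le C\|\eta\|_\infty\ell_i$.*

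*Proof.* The relations (1) follow from $\sum\sigma_i\hat a_i\hat a_i^T=I$ and $\eta=\nu+t/2$. Next,
$$h_i(y+y\eta)^2/h_i^2=\hat a_i^T(I+\Delta)^{-1}\hat a_i=1-t_i+\hat a_i^T\Delta(I+\Delta)^{-1}\Delta\hat a_i,$$
and the last term lies in $[0,2\ell_i^2]$. Taking square roots bounds $\rho$. Multiplying by $e+\eta$ gives $\chi=\rho(e+\eta)-\eta t/2$. □

By Lemma 1, every linear system with matrix $F'(v)$ can be written, for suitable $\xi,\pi,c\in\Re^m$, as
$$A^T\big(u(\nu-\xi)\big)=0,\tag{2a}$$
$$A\,dx-ht/2+z(\zeta-\pi)=0,\tag{2b}$$
$$\nu+\zeta=c\ \text{ for }F_1,\qquad\eta+\zeta=c\ \text{ for }F_2.\tag{2c}$$

We measure vectors with the weights $w=\omega$. For $F_2$ we also allow the *enlarged weights* $w=yz(h+z)=\omega+yz^2$. For $F_2$, a point $v$ is *admissible* if $e^Tw\le1/4$. For $F_1$, every point is admissible.

**Lemma 2.** *At an admissible point, every solution of (2) satisfies*
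$$\|\nu-\xi\|_w+\|\zeta\|_w+\|\Delta\|_F\le C\big(\|c-\xi\|_w+\|\pi\|_w+\|\xi\|_\sigma\big).$$
*In particular, $F'(v)$ is nonsingular.*

*Proof.* Put $\tilde\nu=\nu-\xi$ and $\tilde\zeta=\zeta-\pi$. Take the inner product of (2b) with $u\tilde\nu$. By (2a) and (1),
$$2\langle\tilde\nu,\tilde\zeta\rangle_\omega=\langle\tilde\nu,t\rangle_\sigma\ge\tfrac12\|\Delta\|_F^2-\|\xi\|_\sigma\|\Delta\|_F.\tag{3}$$
Therefore
$$\|\tilde\nu\|_\omega^2+\|\tilde\zeta\|_\omega^2+\tfrac14\|\Delta\|_F^2\le\|\tilde\nu+\tilde\zeta\|_\omega^2+\|\xi\|_\sigma^2.$$
For $F_1$ we have $\tilde\nu+\tilde\zeta=c-\xi-\pi$. For $F_2$ there is an additional term $-t/2$. Since $\|t\|_\omega^2\le\|\Delta\|_F^2/4$ in that case,
$$\|\tilde\nu+\tilde\zeta\|_\omega^2\le2\|c-\xi-\pi\|_\omega^2+\tfrac18\|\Delta\|_F^2.$$
This proves the estimate for $w=\omega$.

For the enlarged weights, let $D=\|dx\|_M+\|\Delta\|_F/2$. Equation (2b) gives $z|\tilde\zeta|\le Dh$, so
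$$\sum_iy_iz_i^2\tilde\zeta_i^2\le D\sum_i\omega_i|\tilde\zeta_i|\le D\|\tilde\zeta\|_\omega.$$
Since $\|dx\|_M=\|A\,dx\|_y$, equation (2b) also gives $D\le\|\Delta\|_F+(D\|\tilde\zeta\|_\omega)^{1/2}$. Hence $D\le2\|\Delta\|_F+\|\tilde\zeta\|_\omega$, which bounds $\|\tilde\zeta\|_w$. Finally, $\tilde\nu=c-\xi-\zeta-t/2$ and $\|t\|_w\le\|\Delta\|_F/2$.

If $\xi=\pi=c=0$, the estimate gives $\eta=\zeta=0$, and then $dx=0$. □

Given $\mu>0$, let $\pi=(b-Ax-h-z)/z$. Let $c=\mu e/(uz)-e$ for $F_1$, and $c=\mu e/(yz)-e$ for $F_2$. Our proximity measure is
$$\delta(v,\mu)=\min\left\{\|\xi\|_\infty+\frac{\|c-\xi\|_w+\|\pi\|_w+\|\xi\|_\sigma}{\sqrt{w_{\min}}}\ :\ A^T\big(u(e+\xi)\big)=0\right\}.$$
Because $\|a\|_\infty\le\|a\|_w/\sqrt{w_{\min}}$, both $\|c\|_\infty$ and $\|\pi\|_\infty$ are at most $\delta(v,\mu)$.

**Lemma 3.** *Let $v$ be admissible and $\delta=\delta(v,\mu)$. The Newton direction with target $\mu$ satisfies*
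$$\|\eta\|_\infty+\frac{\|\zeta\|_w+\|\Delta\|_F}{\sqrt{w_{\min}}}\le C\delta.\tag{4}$$
*If $\delta$ is at most a suitable absolute constant $\delta_0>0$, the full step gives $y^+,z^+>0$ and $\delta(v^+,\mu)\le C\delta^2$.*

*Proof.* With the minimizing $\xi$, the Newton system is (2). Lemma 2 and (1) give (4). For small $\delta$, each component of $y,z,h,u,\sigma,w$ thus changes by a factor $1+O(\delta)$, so old and new norms are equivalent.

Define $\xi^+$ by $u^+(e+\xi^+)=u(e+\nu)$. It is feasible in the definition of $\delta(v^+,\mu)$, by the first Newton equation. Lemma 1 gives $|\xi_i^+|\le C\delta\ell_i$. Hence
$$\|\xi^+\|_\infty\le C\delta^2,\qquad\|\xi^+\|_\sigma\le C\delta\|\Delta\|_F\le C\delta^2\sqrt{w_{\min}}.$$

Next, $\pi^+=-h\rho/z^+$. The vector $wh/z$ equals $\sigma$ for $w=\omega$, and $\sigma+\omega$ for the enlarged weights. In the latter case $e^T\omega\le1/4$. In both cases,
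$$\|\pi^+\|_w\le\frac{\sum_iw_i|\pi_i^+|}{\sqrt{w_{\min}}}\le\frac{C\|\Delta\|_F^2}{\sqrt{w_{\min}}}\le C\delta^2\sqrt{w_{\min}}.$$

For $F_1$ we have $\omega^+(e+\xi^+)=\omega(e+\nu)(e+\zeta)=\mu e+\omega\nu\zeta$. This gives the cancellation
$$c^+-\xi^+=-\omega\nu\zeta/\omega^+.$$
For $F_2$ we have $c^+=-yz\eta\zeta/(y^+z^+)$, and admissibility gives $\|\xi^+\|_w\le C\delta\|\Delta\|_F$. In either case, (4) yields $\|c^+-\xi^+\|_w\le C\delta^2\sqrt{w_{\min}}$. □

**Lemma 4.** *Let $\delta(v,\mu)\le1/2$.*

*(a) For $0\le\gamma<1$ we have $\delta(v,(1-\gamma)\mu)\le\delta(v,\mu)+2\gamma\Gamma$, where*
$$\Gamma=\min\left\{\sqrt{e^Tw/w_{\min}},\ 1+\sqrt{n/w_{\min}}\right\}.$$

*(b) $\mathcal E(v)\subset\mathcal P$, and its volume is at least $\exp(-3e^Tw)$ times the maximum.*

*Proof.* (a) The vector $c$ becomes $c-\gamma(e+c)$. Keeping $\xi$ gives the first bound. Replacing $\xi$ by $\xi-\gamma(e+\xi)$ preserves feasibility and multiplies $c-\xi$ by $1-\gamma$. This gives the second bound.

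(b) Containment holds because $b-Ax-h=z(e+\pi)>0$. Let $\hat u=u(e+\xi)>0$ and $S=\sum\sigma_i(1+\xi_i)\hat a_i\hat a_i^T$. Applying (1) with $\eta=\xi$ gives $\|S-I\|\le1/2$ and $\|S-I\|_F\le\|\xi\|_\sigma$.

Let $\mathcal E(x',E')\subset\mathcal P$ and $J=(M^{1/2}E'^2M^{1/2})^{1/2}$. The volume ratio is $\det J$, and $\|E'a_i\|\ge h_i\hat a_i^TJ\hat a_i$. Since $A^T\hat u=0$,
$$\mathrm{tr}(JS)\le\sum_i\hat u_i\|E'a_i\|\le\hat u^T(b-Ax)\le\mathrm{tr}\,S+\tfrac94e^T\omega.\tag{5}$$
Using $\log\det(JS)\le\mathrm{tr}(JS)-n$, we obtain
$$\log\det J\le(\mathrm{tr}\,S-n-\log\det S)+\tfrac94e^T\omega\le\|\xi\|_\sigma^2+\tfrac94e^T\omega\le3e^Tw.\qquad\square$$

Fix a constant $0<\beta\le\min\{1/4,\delta_0/2\}$ with $C(2\beta)^2\le\beta$, where $C$ is from Lemma 3. The last two lemmas give the following rule.

> **(★)** If $v$ is admissible, $\delta(v,\mu)\le\beta$ and $2\gamma\Gamma\le\beta$, then the full Newton step with target $\mu^+=(1-\gamma)\mu$ gives $\delta(v^+,\mu^+)\le\beta$. In particular, $x^+\in\mathcal P$.

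### 4.2 Convergence for $F=F_1$

*Proof of Theorem 1.* We initialize with the Cohen–Peng iteration for $\ell_1$ Lewis weights [3]: $y^{(0)}=e$ and $y^{(j+1)}=e/h(y^{(j)})$. The function $h$ is order-reversing and homogeneous of degree $-1/2$. So each step halves the $\ell_\infty$ distance between the logarithms of successive iterates.

We have $M(e)\preceq M(y^{(1)})\preceq mM(e)$, because $h(e)\le e$ and $a_ia_i^T\preceq h_i(e)^2M(e)$. Hence $e\le y^{(2)}/y^{(1)}\le\sqrt m\,e$. Since $g(y^{(j)})=y^{(j)}/y^{(j+1)}$, after $O(\log\log4m)$ steps we have $\|g(y^{(j)})-e\|_\infty\le\beta_0$.

Take $\mu=n/\beta_0$ and $v^0=(0,\mu^2y^{(j)},e)$, so that $u=\omega=\mu\,g(y^{(j)})$. With $e+\xi=\mu\bar u/u$ we get
$$\|\xi\|_\infty=O(\beta_0),\qquad c-\xi=\mu(e-\bar u)/u,\qquad\pi=-\sigma/u.$$
Thus $\delta(v^0,\mu)=O(\beta_0)$, which is at most $\beta$ when $\beta_0$ is small enough.

While $\delta\le\beta$, all components of $w=\omega$ lie in $[2\mu/3,2\mu]$. So (★) permits
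$$\gamma=\frac\beta5\max\left\{m^{-1/2},\ \min\{1,\sqrt{\mu/n}\}\right\}.$$
For $\mu\ge n/m$, halving $\mu$ takes $O(1+\sqrt{n/\mu})$ iterations, and these counts sum to $O(\sqrt m)$. Another $O(\sqrt m\log(2n/\epsilon))$ iterations give $\mu\le\epsilon/(6m)$. Lemma 4(b) completes the proof. □

### 4.3 Convergence for $F=F_2$

*Proof of Theorem 2.* We use the enlarged weights and put $\bar\mu=1/(48m)$, so $y^0z^0=\bar\mu e$. The iteration is invariant under linear changes of $x$. We may therefore assume $A^TA=I$.

**First phase: removing the infeasibility.** Let $\Phi=F_2-(0,0,\bar\mu e)$, and define
$$\mathcal T(r)=\{v:\ y,z>0,\ \|\Phi(v)-\tau\Phi(v^0)\|\le r\text{ for some }\tau\in[0,1]\}.$$
We claim that each $v\in\mathcal T(r)$ with $r\le\bar\mu/8$ is admissible and satisfies $m^{-C}\le y_i,z_i\le m^C$.

Put $b'=Ax+h+z$. It is within $r$ of $(1-\tau)e+\tau(h(y^0)+z^0)$, and $h(y^0)\le e/2$. Hence
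$$\bar\mu/8\le b_i'\le1+r,\qquad\bar\mu/2\le y_iz_i\le2\bar\mu.$$
From $\bar u^T(h+z)=\bar u^Tb'$ we get $e^T(h+z)\le6m$. It follows that $e^Tw\le1/4$, that $y_i\ge\bar\mu/(12m)$, and that $\|x\|=\|Ax\|\le8m$.

Next, $u^Tb'=x^TA^Tu+n+e^T\omega$ and $\|A^Tu\|\le2\sqrt n+1$. So $e^Tu\le m^C$. Since $h_i\ge\|a_i\|/\|M\|^{1/2}$ and $\|a_i\|\le1$,
$$\|M\|\le\sum_iu_i\|a_i\|^2/h_i\le\|M\|^{1/2}e^Tu.$$
Thus $\|M\|\le m^C$. Finally,
$$y_ib_i'=y_ia_i^Tx+u_i+y_iz_i\le u_i(1+\|x\|_M)+2\bar\mu.$$
This bounds $y_i$ above, and hence $z_i$ below, proving the claim.

The vector $\xi=-(AM^{-1}A^Tu)/h$ is feasible in the definition of $\delta$, and $\|\xi\|_\infty\le\|A^Tu\|_{M^{-1}}$. By the claim, $\delta(v,\bar\mu)\le m^C\|\Phi(v)\|$ on $\mathcal T(\bar\mu/8)$. By (4), the Newton direction $d$ there satisfies $\|\eta\|_\infty+\|\zeta\|_\infty\le m^C$. Moreover,
$$\Phi(v+\alpha d)-(1-\alpha)\Phi(v)=\big(A^T(u\chi),\ h\rho,\ \alpha^2yz\eta\zeta\big),$$
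where $\chi$ and $\rho$ are the remainders of Lemma 1 for $\alpha\eta$.

Consequently there is $L=m^C\ge\max\{8/\bar\mu,\|\Phi(v^0)\|\}$ with the following property. For $v\in\mathcal T(\bar\mu/8)$ and $0<\alpha\le1/L$, the damped step keeps $y,z>0$, and
$$\|\Phi(v+\alpha d)-(1-\alpha)\Phi(v)\|\le L\alpha^2,\qquad\delta(v,\bar\mu)\le L\|\Phi(v)\|,\qquad z\ge e/L.$$
Take $r=\beta/(2L)$, $\mu_k=\bar\mu$ and $\alpha_k=\alpha=r/L$. Since $(1-\alpha)r+L\alpha^2=r$, induction gives
$$\|\Phi(v^k)-(1-\alpha)^k\Phi(v^0)\|\le r.$$
Also $Ax^k\le(1+r-1/L)e<e$, so $x^k\in\mathcal P$. After $\lceil\alpha^{-1}\log(L/r)\rceil=m^{O(1)}$ iterations we have $\|\Phi\|\le2r$, and so $\delta(v,\bar\mu)\le\beta$.

**Second phase: reducing $\mu$.** Suppose $\delta(v,\mu)\le\beta$ with $\mu\le\bar\mu$, and let $s=e-Ax=h+z(e+\pi)$. Then $\mu s/3\le w\le4\mu s$. From $\bar u^Ts=\bar u^Te$ we get $e^Ts\le3m$. Hence $e^Tw\le12m\mu$, and $v$ is admissible.

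Let $\hat u=u(e+\xi)\ge u/2$ for the minimizing $\xi$. We have $\hat u^TAx=0$ and $-Ax\le s$, so (5) gives $\sum\hat u_i|a_i^Tx|\le2\hat u^Ts\le Cn$. Therefore
$$\|x\|_M^2=\sum_iy_i(a_i^Tx)^2\le\|x\|_M\sum_iu_i|a_i^Tx|\le Cn\|x\|_M.$$
It follows that $1=s_i+a_i^Tx\le s_i+Cnh_i\le Cns_i$. Thus $w_{\min}\ge\mu/(Cn)$ and $\Gamma\le C\sqrt{mn}$.

Rule (★) now applies with $\gamma=1/(C\sqrt{mn})$. After $O(\sqrt{mn}\log(2/\epsilon))$ full steps we have $36m\mu\le\epsilon$, and Lemma 4(b) applies. □

The cheaper $F_2$ steps can also attain the rate of Theorem 1.

**Corollary 1.** *Assume A1–A3. Run F1PD as in Theorem 1 until $m\mu\le\kappa$, a small absolute constant. Divide each row of $(A,b)$ by the current $h_i$, and continue with full F2PD steps and $\gamma=\beta/(7\sqrt m)$. An $\epsilon$-optimal ellipsoid is found within $O(\sqrt m\log2n)$ steps of F1PD and $O(\sqrt m\log(2/\epsilon))$ steps of F2PD.*

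*Proof.* Use $w=\omega$. After the rescaling $h=e$, so the two proximity measures coincide. While $e/2\le h\le2e$ and $\delta\le\beta$, we have $\mu/3\le\omega_i\le4\mu$. For $\kappa\le1/16$, rule (★) then applies.

By (4), a step changes $\log h_i$ by $O(\sqrt\mu)$. These changes sum to $O(\sqrt\kappa)$, so the bounds on $h$ persist when $\kappa$ is small. □

## 5 Solution Paths for $F=F_2$

### 5.1 Existence and Non-uniqueness

Theorems 1 and 3 of [15] assert that $F_2'$ is always nonsingular and that each $\mu$ determines one point of the path. The proof of Lemma 3 there infers that a matrix of the form $A^TBA$ is nonsingular because $B$ is. This inference is invalid, and both assertions fail in the plane.

**Proposition 1.** *There is a system with $n=2$ and $m=5$ for which $F_2(v)=(0,0,e)$ has two solutions with different $x$. There is another for which $F_2'$ is singular at a solution.*

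*Proof.* Let $A$ have rows $(\tau,\pm1)$, $(1,\pm1)$ and $(-1,0)$. For $y=(Y_1/2,Y_1/2,Y_2/2,Y_2/2,Y_3)$, the conditions $M=\mathrm{Diag}(1,r^{-2})$ and $A^Tg(y)=0$ read
$$\tau^2Y_1+Y_2+Y_3=1,\quad Y_1+Y_2=r^{-2},\quad\tau\sqrt{\tau^2+r^2}\,Y_1+\sqrt{1+r^2}\,Y_2=Y_3.$$
At $\tau=0$ this linear system is nonsingular, with solution
$$Y_2=\big(1+\sqrt{1+r^2}\big)^{-1},\qquad Y_1=r^{-2}-Y_2,\qquad Y_3=1-Y_2.$$
At $r=1$ the values are positive, and the derivatives of $(Y_1,Y_2,Y_3)$ have signs $(-,-,+)$. Fix a small $\tau>0$ for which this persists. Then $\dot y=dy/dr$ has signs opposite to those of the first column $a$ of $A$.

Take $y=y(1)$ and $\tilde y=y(r)$ with $r$ slightly above 1. For large $D$, the vector
$$\lambda=\frac{Da+h(y)-h(\tilde y)}{e/\tilde y-e/y}$$
is positive. Put $b=h(\tilde y)+\lambda/\tilde y$. Both $((D,0),y,\lambda/y)$ and $(0,\tilde y,\lambda/\tilde y)$ solve $F_2=(0,0,\lambda)$. Multiplying row $i$ by $\lambda_i$ turns $\lambda$ into $e$.

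For the second claim, let $dx=(-D,0)$ and $dz=Da-h'(y)\dot y$. For large $D$, the vector $z=-y\,dz/\dot y$ is positive. With $x=0$ and $b=h+z$, the first two blocks of $F_2$ vanish, and $(dx,\dot y,dz)$ lies in the kernel of $F_2'$. Row scaling again makes $yz=e$. □

The existence proof in [15] uses nonsingularity, so we supply a different one.

**Proposition 2.** *Under A1–A2, $F_2(v)=(0,0,\mu e)$ has a solution for every $\mu>0$. Moreover, $F_2'(v)$ is nonsingular whenever $y,z>0$ and $u^Tz<4$.*

*Proof.* For each $\omega>0$, the system $F_1=(0,0,\omega)$ has a unique solution [15, Proposition 1]. That result rests on a strictly convex barrier and is unaffected. By Lemma 2, the solution is continuous in $\omega$.

Its ellipsoid lies in $\mathcal P$, so $h\le He$ with $H$ independent of $\omega$. If $\omega\le\mu He$, the proof of Lemma 4(b) with $\xi=\pi=0$ bounds the volume below. Since $\mathcal P$ is bounded, all semiaxes are then bounded below, and $h\ge H'e$ for some $H'>0$. Thus $\omega\mapsto\mu h$ maps $[\mu H',\mu H]^m$ into itself. Brouwer's theorem gives a fixed point, and there $yz=\mu e$.

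A kernel vector of $F_2'$ has $\zeta=-\eta$, so (3) gives
$$\tfrac12\|\Delta\|_F^2\le2\langle t/2-\eta,\eta\rangle_\omega\le\tfrac18\|t\|_\omega^2\le\tfrac18(u^Tz)\|\Delta\|_F^2.$$
If $u^Tz<4$, this forces $\Delta=0$. Then $\eta=\zeta=0$ and $dx=0$. □

### 5.2 Complexity of the Path

Define the narrow neighborhood
$$\mathcal N_\theta(\mu)=\{v:\ y,z>0,\ \|F_2(v)-(0,0,\mu e)\|\le\theta\}.$$
It is nonempty by Proposition 2. Repeated inequalities are allowed below and are counted in $m$.

**Theorem 3 (Intractability of the Path).** *There is an absolute constant $\theta>0$ with the following properties.*

*(a) Computing a point of $\mathcal N_\theta(1)$ is PPAD-hard, even for rational systems satisfying A1–A3.*

*(b) For every $N\ge2$ there is a system satisfying A1–A3 with $n=\Theta(N)$, $m=O(N^{17})$, $O(N)$ distinct rows and $O(\log N)$-bit entries, for which the following holds. Every polygonal curve in $\bigcup_{\mu>0}\mathcal N_\theta(\mu)$ along which $y^Tz/m$ passes from 2 to 1 has at least $2^{N-2}$ segments.*

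Both parts rest on one simulation. For $S>-1$, let $E(S,\mu)$ be the positive root of $E+2\mu E^2=1+S$, and put
$$r(S,\mu)=\frac{E(S,\mu)}{E(0,\mu)}=\frac{\sqrt{1+8\mu(1+S)}-1}{\sqrt{1+8\mu}-1}.$$
A *gate* is a continuous function $f:[0,\infty)\to[0,1]$ that vanishes on $[5/2,\infty)$. A *network* is a directed graph on $\{1,\dots,N\}$ with in-degrees at most two and a gate $f_j$ at each node.

**Lemma 5.** *Let $\varphi_k(R)=k(1-R)/(k+R)$. For every gate $f$, there are finitely many rationals $k\in[1,2]$ and $\gamma_k$ such that $|\sum_k\gamma_k\varphi_k(R)-f(3R)|\le1/200$ for all $R>0$.*

*Proof.* With $t=1/(1+R)$ we have $\varphi_k=k(2t-1)/(1+(k-1)t)$. The function $f(3R)/(2t-1)$ extends continuously to $t\in[0,1]$. So it suffices to show that the functions $1/(1+ct)$, with rational $c\in[0,1)$, span a dense subspace of $C[0,1]$.

Suppose a signed measure $\lambda$ annihilates them. Then $\int(1+ct)^{-1}d\lambda$ is analytic for $|c|<1$ and vanishes identically. All moments of $\lambda$ are therefore zero, so $\lambda=0$. □

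**Lemma 6.** *For every finite set of gates there is $\theta>0$ with the following property. From any network using these gates, one can construct in polynomial time a system satisfying A1–A3, with the sizes in Theorem 3(b), and linear functions $X_1,\dots,X_N$ of $x$. Every $v\in\mathcal N_\theta(\mu)$ with $1\le\mu\le2$ satisfies*
$$S_j:=\sum_{i\to j}X_i>-1,\qquad|X_j-f_j(r(S_j,\mu))|\le\tfrac1{100}\qquad(1\le j\le N).\tag{6}$$

*Proof.* Apply Lemma 5 to each gate, with a common index set $K$. Write $\gamma_{jk}$ for the coefficients of $f_j$. Implied constants in this proof depend only on these fixed data. Let $T$ be the least multiple of a common denominator of $K$ with $T\ge N/\theta$.

The coordinates of $x$ are $q_0,\dots,q_N$ and $p_{jk}$, for $1\le j\le N$ and $k\in K$. Set $X_j=\sum_k\gamma_{jk}p_{jk}$ and $S_0=0$. The inequalities are as follows.

| Type | Inequality | Copies of each sign |
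|---|---|---|
| (a) | $\pm q_j-S_j\le1\quad(0\le j\le N)$ | $1$ |
| (b) | $p_{jk}\pm T^{-2}q_j\le1$ | $T^3$ |
| (c) | $-p_{jk}/k\pm3T^{-2}q_0\le1$ | $kT^3$ |
| (d) | $\pm T^{-4}p_{jk}\le1$ | $T^{16}$ |

Steering a path by repeated constraints is an idea from [5]. Here type (d) flattens the ellipsoid in the $p$-directions. Type (a) converts $S_j$ into the ellipsoid's width along $q_j$. Types (b) and (c) convert that width into the position $p_{jk}$.

A1 and A2 hold, and the polytope is bounded. Only type (a) contributes to $A^Te$, which is supported on the $p$-coordinates and has norm $O(N^{3/2})$. Let $\Pi$ be the projector onto these coordinates. Since $A^TA\succeq T^8\Pi$, the vector $\bar u=e-A(A^TA)^{-1}A^Te$ verifies A3 for small $\theta$.

Now let $v\in\mathcal N_\theta(\mu)$, and write $F_2(v)-(0,0,\mu e)=(r_1,r_2,r_3)$.

*Step 1: the ellipsoid is flat.* From $Ax\le(1+\theta)e$, every coordinate of $x$ is $O(1)$. Hence $h_i+z_i=O(1)$ and $y_i=\Omega(1)$ for all rows. Type (d) then gives $M\succeq\Omega(T^8)\Pi$. So $\|a\|_{M^{-1}}=O(T^{-4}\|a\|)$ for every $a$ supported on the $p$-coordinates.

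Let $e_j$ be the unit vector of $q_j$, and let $E_j=\|e_j\|_{M^{-1}}$. A row of type (a)–(c) with coefficient $\alpha_i\ne0$ on $q_j$ satisfies
$$h_i=|\alpha_i|E_j+O(T^{-4}).\tag{7}$$
In particular, $E_j=O(1)$.

The rows of type (d) for one coordinate share a value $h_i=O(T^{-8})$. They satisfy $y_i=\mu+O(T^{-4}+|r_{2i}|+|r_{3i}|)$, and their leading terms cancel in $A^Tu$. By Cauchy–Schwarz, their net contribution is $O(T^{-12}(T^{12}+T^8))=O(1)$.

*Step 2: the multipliers are bounded.* Let $\sum'$ run over types (a)–(c). Multiplying $A^Tu=r_1$ by $x$ gives $\sum'u_ia_i^Tx=O(N)$. Substitute $a_i^Tx=1+r_{2i}-h_i-z_i$, and use $u^Th=n$, $u_iz_i\le3h_i$ and (7). This gives
$$(1-\theta){\sum}'u_i\le n+3{\sum}'h_i+O(N)=O(NT).\tag{8}$$

*Step 3: the widths.* The identity $e_j^TMM^{-1}e_j=1$ reads
$$\sum_iy_i(a_i^Te_j)(a_i^TM^{-1}e_j)=1.\tag{9}$$
Its $i$-th term is at most $u_i|a_i^Te_j|E_j$ in absolute value. By (8), $E_j=\Omega(1/(NT))$. Since $N/T\le\theta$, (7) improves to
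$$h_i=|\alpha_i|E_j(1+O(\theta)).\tag{10}$$

Types (b) and (c) contribute $O(N/T)$ to (9). Let $u_j^\pm$ be the multipliers of the two rows of type (a) for node $j$. For each of them,
$$(a_i^Te_j)(a_i^TM^{-1}e_j)=E_j^2+O(T^{-4}E_j)=E_jh_i(1+O(\theta)).$$
Thus $E_j(u_j^++u_j^-)=1+O(\theta)$. The $q_j$-component of $A^Tu=r_1$, together with (8), gives $u_j^+-u_j^-=O(\theta)$. Hence $E_ju_j^\pm=\frac12+O(\theta)$.

Both rows therefore have slack $z_i=(\mu+r_{3i})h_i/u_i=2\mu E_j^2+O(\theta)$. Averaging their primal equations gives
$$E_j+2\mu E_j^2=1+S_j+O(\theta).\tag{11}$$
In particular, $E_0=\Theta(1)$.

*Step 4: the positions.* Fix $j$ and $k$. Let $U^+$ and $kU^-$ be the sums of $u_i$ over the corresponding rows of types (b) and (c). Their slacks are $1-p_{jk}+O(\theta)$ and $1+p_{jk}/k+O(\theta)$, respectively. Summing $u_iz_i=(\mu+r_{3i})h_i$ and using (10) gives
$$\frac{2\mu TE_j}{U^+}=1-p_{jk}+O(\theta),\qquad\frac{6\mu TE_0}{U^-}=1+\frac{p_{jk}}k+O(\theta).$$
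In particular, $U^-=\Omega(T)$. Put $R_j=E_j/(3E_0)$. Dividing the two equations and solving for $p_{jk}$ gives
$$p_{jk}=\varphi_k(R_jU^-/U^+)+O(\theta),\tag{12}$$
uniformly in the argument of $\varphi_k$.

Let $\Lambda_j=\sum_{l:\,j\to l}(u_l^++u_l^-)\ge0$. By Step 1, the $p_{jk}$-component of $A^Tu=r_1$ says that $U^+-U^--\gamma_{jk}\Lambda_j=O(1)$. Hence
$$U^+/U^-=1+\gamma_{jk}\Lambda_j/U^-+O(1/T).\tag{13}$$

*Step 5: the term $\Lambda_j$ is negligible.* The function $\varphi_k$ is decreasing and is 1-Lipschitz in $\log R$. For either sign of $\gamma_{jk}$, (12) and (13) therefore give
$$\gamma_{jk}p_{jk}\ge\gamma_{jk}\varphi_k(R_j)-O(\theta).$$
Summing over $k$ yields $X_j\ge-1/200-O(\theta)\ge-1/8$. So every $S_l\ge-1/4$.

By (11), every $E_l=\Omega(1)$. Hence $u_l^\pm=O(1)$ and $\Lambda_j=O(N)$. Now (13) gives $U^+/U^-=1+O(\theta)$, and (12) gives
$$|X_j-f_j(E_j/E_0)|\le1/200+O(\theta).$$
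By (11), $E_j/E_0=r(S_j,\mu)+O(\theta)$. The gates are uniformly continuous, so (6) holds for small $\theta$. □

*Proof of Theorem 3.* We use finitely many gates in total, so one $\theta$ serves both parts.

(a) We reduce from PURE-CIRCUIT, which is PPAD-complete [4, Theorem 2.1]. In that problem every node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has one input and two outputs, at least one of which lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Give each node a piecewise linear response to its input sum $S$:

- for a NOR output, 1 when $S\le1/3$ and 0 when $S\ge2/3$;
- for the first PURIFY output, 0 when $S\le1/4$ and 1 when $S\ge1/2$;
- for the second PURIFY output, 0 when $S\le1/2$ and 1 when $S\ge3/4$.

The function $r(\cdot,1)$ is increasing and is below $5/2$ on $(-1,3]$. So on this interval each response equals $f(r(S,1))$ for some gate $f$.

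Apply Lemma 6 and take any point of $\mathcal N_\theta(1)$. Assign 0 to node $j$ if $X_j\le0.01$, assign 1 if $X_j\ge0.99$, and assign $\bot$ otherwise. By (6), both rules hold.

Such points of polynomial size exist. Steps 1–3 bound $y_i$, $z_i$ and their reciprocals polynomially, so an exact solution can be rounded.

(b) The mean $\mu=y^Tz/m$ minimizes $\|yz-\mu e\|$. So each point of the curve lies in $\mathcal N_\theta(y^Tz/m)$. Pass to a subcurve on which this $\mu$ stays in $[1,2]$ and runs from 2 to 1.

Use the network $1\to2\to\dots\to N$. Choose $f_1$ with $f_1(1)=1$, so that $|X_1-1|\le0.01$. Direct evaluation gives $r(X_1,2)<1.53$ and $1.55<r(X_1,1)<2$. Let $f_2$ equal 0 on $[0,1.53]$ and 1 on $[1.55,2]$. Call a value *low* if it is at most $0.01$, and *high* if it is at least $0.99$. Then $X_2$ passes from low to high.

The remaining nodes use the familiar doubling property of tent maps (see, for example, [13]). For $j\ge3$, let $f_j$ equal 1 on $[1.2,1.32]$ and vanish outside $[1.1,1.35]$. The number $r=r(S,\mu)$ satisfies $ar+(1-a)r^2=1+S$, where $a=E(0,\mu)\le1/2$. Hence
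$$(r+r^2)/2\le1+S\le r^2\qquad\text{for }S\ge0.$$
It follows that $r\le1.01$ when $S$ is low, $r\ge1.41$ when $S$ is high, and $1.22\le r\le1.31$ when $S=1/2$.

So for $j\ge2$, $X_{j+1}$ is low whenever $X_j$ is low or high, and it is high whenever $X_j=1/2$. By continuity, each passage of $X_j$ between low and high forces two passages of $X_{j+1}$. Thus $X_N$ makes at least $2^{N-2}$ passages, in alternating directions. Being linear in $x$, it is monotone on each segment. The curve therefore has at least $2^{N-2}$ segments. □

## 6 Concluding Remarks

Eliminating the matrix variable is compatible with polynomial complexity. Under A3, F1PD attains the square-root iteration bound familiar from linear programming. The formulation $F_2$ differs only by a positive factor in each complementarity equation, yet this turns its central path into an equilibrium problem. Its Newton system is nonsingular when $u^Tz<4$. Theorem 2 and Corollary 1 give two ways of staying in that region.

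Our results have three limitations. The bounds count exact arithmetic operations and use conservative parameters, rather than the heuristic ones tested in [15]. The exponent in the first phase of Theorem 2 is large, and we have not optimized it. Finally, Theorem 3(b) concerns trajectories in a narrow neighborhood, which the implementation in [15] does not enforce. The worst-case behavior of that implementation remains open.
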